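# The largest boosting gap with $n-s$ columns is $(\sqrt{\pi/2}+o(1))\sqrt s/n$ for $1\ll s\le n^{o(1)}$, and Paley matrices attain it

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie, Warmuth, Vishwanathan and Zhang (COLT 2013) conjectured that Hadamard matrices have the largest boosting gap among all $(n-1)\times n$ sign matrices of game value 0. Wu recently refuted this for the Sylvester matrix of order 16. We determine the largest gap asymptotically when all but $s$ of the columns may be used, $s\to\infty$ and $s=n^{o(1)}$. For even $n$ it is $(\sqrt{\pi/2}+o(1))\sqrt s/n$. When $n-1$ is a prime congruent to 3 modulo 4, the Paley Hadamard matrix attains this value. So the conjecture is asymptotically true in this range for Paley matrices. The Sylvester matrix falls short by the factor $\sqrt{\pi/2}$ when $s$ is a power of 4. The upper bound is a sharp approximate Carathéodory theorem in the maximum norm, and it applies to every finite subset of the cube. For Hadamard matrices we prove it in the larger range $s\to\infty$, $s=o(n)$. The proof removes one column at a time and uses the Gaussian isoperimetric function as a potential. It also needs a robust form of Alon's rank bound for perturbed identity matrices. The proofs use no computation and have not been reviewed by experts.

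## 1 Introduction

A boosting algorithm combines columns of a game matrix. The gap at $t$ is the margin that is lost when only $t$ columns may be combined. With $n-1$ examples, Carathéodory's theorem shows that $n$ columns lose nothing. Nie, Warmuth, Vishwanathan and Zhang [1] asked which matrices lose the most when $t<n$. Their Conjecture 2 proposes Hadamard matrices. For general orders $n=2^k$, they report having verified it for $n-2\le t\le n$.

Wu [2] showed that two Hadamard matrices of order 16 have different gaps, so the Sylvester matrix is not extremal. This raises three questions. What is the largest gap? Does some Hadamard matrix attain it? How much can the choice of Hadamard matrix matter? We answer them asymptotically for $t=n-s$, in a range that lies just beyond the cases verified in [1].

**Prior work.** Grønlund, Larsen and Mathiasen [3] proved the upper bound $O(\sqrt{\log(2+n/t)/t})$. They showed that its order is optimal for $\log n\le t\le an$, where $a>0$ is a constant. Reis and Rothvoss [4] proved bounds of the same form for the approximate Carathéodory problem. At $t=n-s$ with $s\le n/2$, these bounds give $O(1/\sqrt n)$. Discarding the $s$ lightest columns gives $2s/n$. The Parseval lower bound for Hadamard matrices is about $\sqrt s/n$, which is far below both. Tinarrage [5] found a sharp approximate Carathéodory theorem for the Euclidean norm. We know of no published sharp constant for the maximum norm in our range.

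**Result.** For $s\to\infty$ and $s=n^{o(1)}$, the largest gap is $(\sqrt{\pi/2}+o(1))\sqrt s/n$, and Paley matrices attain it (Theorem 1). The upper bound holds for every point in the convex hull of every finite subset of the cube (Theorem 2). For $s\to\infty$ and $s=o(n)$, two Hadamard matrices of the same order have gaps within a factor $\sqrt{\pi/2}+o(1)$ of each other (Theorem 3).

The constant is $1/\mathbb E|g|$ for a standard Gaussian $g$. In the lower bound it comes from a central limit theorem for character sums. In the upper bound it comes from the equation $\psi\psi''=-1$, which the Gaussian isoperimetric function satisfies.

## 2 Definitions and the conjecture

As in [1], put $\mathrm{val}_D(U)=-\min_w\|Uw\|_\infty$, where $w$ ranges over probability vectors. For a matrix $U$ with $\mathrm{val}_D(U)=0$, the gap at $t$ is

$$\mathrm{gap}_U(t)=\min\{\|Uw\|_\infty : w \text{ is a probability vector with at most } t \text{ nonzero entries}\}.$$

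Let $G(n,t)$ be the maximum of $\mathrm{gap}_U(t)$ over all $(n-1)\times n$ matrices $U$ with entries $\pm1$ and $\mathrm{val}_D(U)=0$.

Let $H$ be a Hadamard matrix of order $n$ whose first row is all $+1$, and let $\hat H$ be $H$ without that row. Conjecture 2 of [1] says that $\mathrm{gap}_{\hat H}(t)=G(n,t)$ for all $t$. It is stated for $n=2^k$, but it makes sense for every Hadamard order.

**The two Hadamard matrices.** The Sylvester matrix has entries $(-1)^{x\cdot y}$ for $x,y\in\mathbb F_2^k$. For the Paley matrix, let $p\equiv3\pmod 4$ be a prime and let $\chi$ be the quadratic character of $\mathbb F_p$. The rows and columns are indexed by $\{\infty\}\cup\mathbb F_p$. The row and the column $\infty$ are all $+1$. For $x,y\in\mathbb F_p$ the entry is $\chi(y-x)$ if $x\ne y$, and $-1$ if $x=y$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. We write $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. We use the Schur test: if all absolute row sums of a matrix are at most $a$, and all absolute column sums are at most $b$, then its norm is at most $\sqrt{ab}$.

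## 3 The largest gap

**Theorem 1.** *Let $n\to\infty$ through even integers. Let $s=s(n)$ satisfy $s\to\infty$ and $\log s=o(\log n)$. Then*

$$G(n,n-s)=\Big(\sqrt{\tfrac\pi2}+o(1)\Big)\frac{\sqrt s}{n}.$$

*If $n-1$ is a prime congruent to $3$ modulo $4$, the same formula gives $\mathrm{gap}_{\hat H}(n-s)$ for the Paley matrix $H$.*

The upper bound is part (a) of the next theorem, with $x=0$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $s_0$ and $\delta\in(0,1)$ with the following property. Let $\mathcal V\subset[-1,1]^{n-1}$ be finite, let $x\in\mathrm{conv}\,\mathcal V$, and let $s\ge s_0$ be an integer. Assume one of the following.*

*(a) $s\le n^\delta$.*

*(b) $s\le\delta n$, $x=0$, and $\mathcal V$ is the set of columns of $\hat H$ for a Hadamard matrix $H$ of order $n$.*

*Then some convex combination $y$ of at most $n-s$ points of $\mathcal V$ satisfies*

$$\|y-x\|_\infty\le\Big(\sqrt{\tfrac\pi2}+\varepsilon\Big)\frac{\sqrt s}{n}.$$

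In the language of boosting, part (a) prunes any voting classifier on $n-1$ examples to $n-s$ hypotheses. No margin changes by more than the stated amount. The number of available hypotheses and the value of the game are arbitrary.

**Theorem 3.** *Let $s\to\infty$ and $s=o(n)$. Uniformly over Hadamard matrices $H$ of order $n$,*

$$\frac{\sqrt s}{n}\le\mathrm{gap}_{\hat H}(n-s)\le\Big(\sqrt{\tfrac\pi2}+o(1)\Big)\frac{\sqrt s}{n}.$$

*If $H$ is the Sylvester matrix, $s$ is a power of $4$ and $s\le n^{2/3}$, then $\mathrm{gap}_{\hat H}(n-s)=(1+o(1))\sqrt s/n$.*

By Theorem 1, neither constant in Theorem 3 can be improved.

The proof has four parts. Section 4 proves a rank lemma, and Section 5 uses it to prove Theorem 2. Section 6 proves the lower bounds in Theorem 1. Section 7 completes the proof of Theorem 3.

## 4 A robust rank lemma

Alon [6] bounded the order of a low-rank matrix that is entrywise close to the identity. We need such a bound to survive an additional perturbation $A$, whose entries can be as large as $1-\eta$. Like Alon's proof, ours uses the dimension of spaces of polynomials. The scaling step is the argument of Barthe [7] and Forster [8].

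**Lemma 4.** *For all $M\ge1$ and $\eta\in(0,1)$ there is an integer $J\ge2$ with the following property. Let $s\ge J$. Let $A,B,C$ be real matrices indexed by $X\times X$ with $A+B+C=I$. Assume that*

1. *$A_{ik}=\langle f_i,g_k\rangle$ for vectors with $\|f_i\|\le1$ and $\|g_k\|\le1-\eta$;*
2. *$|B_{ik}|\le M/\sqrt s$ for all $i,k$;*
3. *$\mathrm{rank}\,C\le s$.*

*Then $|X|\le s^{7J}$.*

*Proof.* Choose $J\ge 2$ such that

$$\frac6J+\frac M{\sqrt J}+M\sqrt{\frac6J}<\eta. \tag{1}$$

Put $N=(J+1)\binom{s+J}{J}\le s^{3J}$. Assume that $|X|>sN^2$. We derive a contradiction, and the lemma follows.

**A degree with slow growth.** View the columns of $C$ as functions on $X$. Let $W_j$ be the space of polynomials of degree at most $j$ in these functions. Then $\dim W_j\le\binom{s+j}{j}$. For nonempty $Y\subseteq X$, let $h_j(Y)$ be the dimension of the restriction $W_j|_Y$. A *$j$-basis* of $Y$ is a subset $Z\subseteq Y$ with $|Z|=h_j(Z)=h_j(Y)$. Such a subset always exists.

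Start with $Y_0=X$. Obtain $Y_{l+1}$ from $Y_l$ by removing one $j$-basis of $Y_l$ for each $0\le j\le J$. Each step removes at most $N$ points, so $Y_0,\dots,Y_{sN}$ are nonempty. Each $h_j(Y_l)$ is nonincreasing in $l$, and their sum over $0\le j\le J$ lies between $1$ and $N$. Hence there are $s$ consecutive values of $l$ on which every $h_j(Y_l)$ is constant. Call these constants $h_0,\dots,h_J$.

We have $h_0=1$ and $h_J\le\binom{s+J}{J}\le(6s/J)^J$. So some $j<J$ satisfies $h_{j+1}\le(6s/J)h_j$. Put $h=h_j$. Let $Z_1,\dots,Z_s$ be the $j$-bases removed at these $s$ steps, and let $Z$ be their union. The bases are disjoint. Therefore

$$|Z|=sh,\qquad h_j(Z)=h,\qquad h':=h_{j+1}(Z)\le\frac{6s}{J}\,h.$$

From now on, restrict all matrices and functions to $Z$.

**Scaling.** Fix a basis of $W_j|_Z$. For $i\in Z$, let $p_i\in\mathbb R^h$ list the values of its members at $i$. For $\theta\in\mathbb R^Z$ put

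$$F(\theta)=\log\det\Big(\sum_{i\in Z}e^{\theta_i}p_ip_i^\top\Big)-\frac1s\sum_{i\in Z}\theta_i.$$

For each $r$, the vectors $p_i$ with $i\in Z_r$ form a basis of $\mathbb R^h$. By Cauchy–Binet, the logarithm of the determinant is at least $\sum_{i\in Z_r}\theta_i$ plus a constant. Averaging over $r$ shows that $F$ is bounded below. A smooth function that is bounded below has points where its gradient is arbitrarily small.

Let $\Pi$ and $P$ be the orthogonal projections onto $\mathrm{diag}(e^{\theta/2})W_j|_Z$ and $\mathrm{diag}(e^{\theta/2})W_{j+1}|_Z$. Then $\partial F/\partial\theta_i=\Pi_{ii}-1/s$. Multiplication by a column of $C$ maps the range of $\Pi$ into the range of $P$.

Take a sequence of points $\theta$ where the gradient tends to zero. Pass to a subsequence on which both projections converge, and call the limits $\Pi$ and $P$ again. They have ranks $h$ and $h'$, and

$$\Pi_{ii}=1/s\quad(i\in Z),\qquad (I-P)(C\circ\Pi)=0.$$

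**A trace computation.** Put $Q=I-P$. Multiply $I=A+B+C$ entrywise by $\Pi$, then multiply by $Q$ on the left and take traces:

$$\frac{\mathrm{tr}\,Q}{s}=\mathrm{tr}\,Q(A\circ\Pi)+\mathrm{tr}\,Q(B\circ\Pi). \tag{2}$$

The left side is $h-h'/s\ge(1-6/J)h$.

Let $\pi_i$ be the $i$th row of $\Pi$. Then $\Pi_{ik}=\langle\pi_i,\pi_k\rangle$ and $\|\pi_i\|^2=1/s$. So $A\circ\Pi=F_1F_2^\top$, where $F_1$ has rows $f_i\otimes\pi_i$ and $F_2$ has rows $g_i\otimes\pi_i$. This gives

$$|\mathrm{tr}\,Q(A\circ\Pi)|\le\|F_1\|_F\|F_2\|_F\le(1-\eta)h.$$

Since $\|\Pi\|_F=\sqrt h$ and $\|P\|_F=\sqrt{h'}$, we also have

$$|\mathrm{tr}\,Q(B\circ\Pi)|\le|\mathrm{tr}(B\circ\Pi)|+\|P\|_F\|B\circ\Pi\|_F\le\frac{Mh}{\sqrt s}+Mh\sqrt{\frac6J}.$$

These three estimates and (2) contradict (1). □

## 5 The upper bound

We prove Theorem 2.

**The potential.** Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For $-1<z<1$ put

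$$\psi(z)=2\varphi\Big(\Phi^{-1}\big(\tfrac{1+z}2\big)\Big),$$

and put $\psi(\pm1)=0$. This is the Gaussian isoperimetric function, rescaled to $[-1,1]$. It is continuous, and it is positive on $(-1,1)$. Differentiation gives $\psi'(z)=-\Phi^{-1}(\frac{1+z}2)$ and

$$\psi''=-1/\psi,\qquad\max\psi=\psi(0)=\sqrt{2/\pi}<1.$$

The identity $\psi\psi''=-1$ is central in Bobkov's proof of the Gaussian isoperimetric inequality [9]. Potential functions are also a common tool in discrepancy theory; see, for example, [10].

Put

$$d=n-1,\qquad c=\sqrt{\pi/2}+\varepsilon,\qquad\gamma=c\sqrt s/n.$$

For a point $y$ in the box $\|y-x\|_\infty\le\gamma$, define

$$V(y)=\sum_{i=1}^d\psi\Big(\frac{y_i-x_i}{\gamma}\Big).$$

Let $V_t$ be the maximum of $V$ over the points of the box that are convex combinations of at most $t$ points of $\mathcal V$. We say that $V_t$ is *defined* if there is such a point. Carathéodory's theorem gives $V_n=V(x)=d\sqrt{2/\pi}$. We must show that $V_{n-s}$ is defined.

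**Constants.** Choose $\eta\in(0,1)$ so small that $\Lambda=(1+\eta)/(1-\eta)^3$ satisfies $\Lambda/c^2<2/\pi$. Define $\beta>0$ and $\kappa$ by

$$2\beta^2=\frac2\pi-\frac\Lambda{c^2},\qquad\kappa=\frac{\eta\beta}4.$$

By compactness there is $\rho\in(0,1)$ such that

$$\psi(z)\ge\kappa\ \text{ and }\ |z'-z|\le\rho\quad\Longrightarrow\quad|z'|<1\ \text{ and }\ \psi(z')\ge\frac{\psi(z)}{1+\eta}. \tag{3}$$

Put $M=4/(\rho\kappa)$. These constants depend only on $\varepsilon$. We take $s_0$ large and $\delta$ small in terms of them. In particular, $n$ is large.

**Lemma 5.** *If $n-s<t\le n$ and $V_t\ge\beta d$, then $V_{t-1}$ is defined and $V_{t-1}^2\ge V_t^2-\Lambda/\gamma^2$.*

The lemma implies the theorem. Indeed, downward induction on $t$ gives, for $n-s\le t\le n$,

$$V_t^2\ge\frac2\pi d^2-\frac{\Lambda(n-t)}{\gamma^2}\ge\frac2\pi d^2-\frac{\Lambda n^2}{c^2}\ge\beta^2d^2.$$

So the hypothesis of the lemma holds at each step.

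*Proof of Lemma 5.* Let $y$ attain $V_t$. Write $y=\sum_jw_jv_j$ as a convex combination of as few points of $\mathcal V$ as possible. If fewer than $t$ points are used, then $V_{t-1}=V_t$ and we are done. So assume that there are $t$ points. They are affinely independent, and all $w_j$ are positive.

Let $E$ be the direction space of their affine hull. Its codimension in $\mathbb R^d$ is $n-t<s$. Each $\Delta\in E$ has a unique expression $\Delta=\sum_j\lambda_j(\Delta)v_j$ with $\sum_j\lambda_j(\Delta)=0$. Put $u_j=v_j-y$, and write $u_{ji}$ for its $i$th coordinate. Then

$$\Delta=\sum_j\lambda_j(\Delta)u_j,\qquad|u_{ji}|\le2,\qquad\sum_jw_ju_{ji}^2=\sum_jw_jv_{ji}^2-y_i^2\le1. \tag{4}$$

**Step 1: moves that cost little.** Put $z_i=(y_i-x_i)/\gamma$ and $D_i=\psi(z_i)$. Let $R=\{i:D_i\ge\kappa\}$. Let $E_R$ consist of the vectors in $E$ that are supported on $R$. Viewed as a subspace of $\mathbb R^R$, it has codimension less than $s$. Define

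$$\tau^2=\frac1{(1-\eta)^3\gamma^2V_t},\qquad K=\Big\{\Delta\in\mathbb R^R:\ \sum_{i\in R}\frac{\Delta_i^2}{D_i}\le\tau^2,\ \ \|\Delta\|_\infty\le\rho\Big\}.$$

A sufficiently short move from $y$ in a direction of $E_R$ stays in the simplex $\mathrm{conv}\{v_j\}$ and in the box. Since $y$ is a maximizer, the derivative of $V$ vanishes in these directions. Taylor's theorem, (3) and $\psi''=-1/\psi$ now show that, for $\Delta\in K\cap E_R$, the point $y+\gamma\Delta$ lies in the box and

$$V(y+\gamma\Delta)\ge V_t-\tfrac12(1+\eta)\tau^2. \tag{5}$$

Suppose that $\gamma\lambda_j(\Delta)\le-w_j$ for some $j$ and some $\Delta\in K\cap E_R$. Move from $y$ toward $y+\gamma\Delta$, and stop when the first barycentric coordinate becomes zero. The resulting point uses at most $t-1$ points of $\mathcal V$. It satisfies (5), because $K$ is convex and contains $0$. Since $V_{t-1}\ge0$, we obtain

$$V_{t-1}^2\ge V_t^2-(1+\eta)\tau^2V_t=V_t^2-\Lambda/\gamma^2,$$

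as required.

It remains to rule out the other case. As $K$ is symmetric, in that case

$$\gamma|\lambda_j(\Delta)|\le w_j\quad\text{for all } j \text{ and all }\Delta\in K\cap E_R. \tag{6}$$

**Step 2: duality.** By (6) and Hahn–Banach, $\gamma\lambda_j/w_j$ extends from $E_R$ to a linear functional on $\mathbb R^R$ that is bounded by $1$ on $K$. The set $K$ is the intersection of an ellipsoid and a cube. Its polar is the convex hull of their polars, and so it is contained in their sum. Hence there are $a_j,b_j\in\mathbb R^R$ with

$$\lambda_j(\Delta)=\frac{w_j}\gamma\langle a_j+b_j,\Delta\rangle\quad(\Delta\in E_R),\qquad\sum_{k\in R}D_ka_{jk}^2\le\frac1{\tau^2},\qquad\|b_j\|_1\le\frac1\rho.$$

Define two matrices indexed by $R\times R$:

$$A_{ik}=\frac1\gamma\sum_jw_ju_{ji}a_{jk},\qquad B_{ik}=\frac1\gamma\sum_jw_ju_{ji}b_{jk}.$$

By (4), $A+B$ is the identity on $E_R$. So $C=I-A-B$ has rank less than $s$.

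Put $f_i=(\sqrt{w_j}\,u_{ji})_j$ and $g_k=(\sqrt{w_j}\,a_{jk}/\gamma)_j$. Then $A_{ik}=\langle f_i,g_k\rangle$, and $\|f_i\|\le1$ by (4). Also

$$\sum_{k\in R}D_k\|g_k\|^2\le\frac1{\gamma^2\tau^2}=(1-\eta)^3V_t. \tag{7}$$

Put $\mu_k=\frac2\gamma\sum_jw_j|b_{jk}|$. Then $|B_{ik}|\le\mu_k$ and $\sum_k\mu_k\le2/(\gamma\rho)$. Since $\gamma\ge\sqrt s/n$, at most $\kappa n/2\le\kappa d$ indices $k$ have $\mu_k>M/\sqrt s$. Let

$$X=\{k\in R:\ \mu_k\le M/\sqrt s\ \text{ and }\ \|g_k\|\le1-\eta\}.$$

**Step 3: $|X|\le\kappa d$ in case (a).** The restrictions of $A,B,C$ to $X\times X$ satisfy the hypotheses of Lemma 4, provided that $s_0\ge J$. With $\delta\le1/(14J)$ we get $|X|\le s^{7J}\le\sqrt n\le\kappa d$.

**Step 4: $|X|\le\kappa d$ in case (b).** Extend $w$ by zeros to all $n$ columns. Orthogonality of $H$ gives

$$\sum_j(w_j-1/n)^2=\|y\|^2/n\le\gamma^2.$$

So at most $\gamma^2n^2\le6s$ indices have $w_j>2/n$. For $i,k\in X$ define

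$$B'_{ik}=\frac1\gamma\sum_{j:\ 0<w_j\le2/n}w_jv_{ji}b_{jk}.$$

On $X\times X$, the difference $B-B'$ has rank at most $6s+1$. Thus $I=A+B'+C'$ there, with $\mathrm{rank}\,C'\le8s$. Also $|B'_{kk}|\le M/\sqrt s$.

The matrix $B'$ is the product of a submatrix of $H$ and the matrix with entries $w_jb_{jk}/\gamma$, where $0<w_j\le2/n$ and $k\in X$. The absolute column sums of the second factor are at most $M/\sqrt s$. Its absolute row sums are at most $2/(n\gamma\rho)\le M/\sqrt s$. The Schur test gives $\|B'\|\le M\sqrt{n/s}$.

Let $P$ be the orthogonal projection onto the column space of $C'$. Multiply $I=A+B'+C'$ by $I-P$ and take traces. We have $|\mathrm{tr}\,(I-P)A|\le(1-\eta)|X|$, as in the proof of Lemma 4, and $|\mathrm{tr}\,PB'|\le8s\|B'\|$. Hence

$$|X|-8s\le(1-\eta)|X|+\frac M{\sqrt s}|X|+8M\sqrt{sn}.$$

If $s_0\ge(2M/\eta)^2$, this gives $|X|\le\frac{16}\eta(s+M\sqrt{sn})$. For $s\le\delta n$ and small $\delta$, this is at most $\kappa d$.

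**Step 5: the contradiction.** Recall that $\sum_{i=1}^dD_i=V_t$ and $D_i<1$. Discard the indices outside $R$, the indices with $\mu_k>M/\sqrt s$, and the indices in $X$. Each of these three sets contributes at most $\kappa d$ to the sum. Every remaining index has $\|g_k\|>1-\eta$. Since $3\kappa d<\eta\beta d\le\eta V_t$,

$$\sum_{k\in R}D_k\|g_k\|^2\ge(1-\eta)^2(V_t-3\kappa d)>(1-\eta)^3V_t.$$

This contradicts (7). So (6) is impossible. This proves Lemma 5 and Theorem 2. □

## 6 The lower bound

Throughout this section, $s\to\infty$ and $s=n^{o(1)}$. We first estimate sums of columns of the Paley matrix. We then adapt that matrix to every large even order and construct dual certificates.

**Sums of Paley columns.** The next lemma uses the moment argument of Davenport and Erdős [11].

**Lemma 6.** *Let $H$ be the Paley matrix of order $p+1$, and let $s\to\infty$ with $s=p^{o(1)}$. Uniformly over sets $S$ of $s$ columns,*

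$$\|\hat H\mathbf 1_S\|_1=\big(\sqrt{2/\pi}+o(1)\big)\,p\sqrt s.$$

*Proof.* It suffices to consider an arbitrary sequence of sets $S$. Put $Y(x)=\sum_{y\in S\setminus\{\infty\}}\chi(y-x)$. Then $|(\hat H\mathbf 1_S)_x-Y(x)|\le2$.

Fix $r$ and expand $Y(x)^r$. If some element of a tuple $(y_1,\dots,y_r)$ occurs an odd number of times, Weil's bound [12, Theorem 5.41] gives

$$\Big|\sum_{x\in\mathbb F_p}\chi\big((y_1-x)\cdots(y_r-x)\big)\Big|\le r\sqrt p.$$

Otherwise this sum lies between $p-r$ and $p$. So, for uniform $x$, the $r$th moment of $Y(x)$ differs by $O(rs^r/\sqrt p)=o(1)$ from that of a sum of $|S\setminus\{\infty\}|$ independent signs.

All moments of $Y/\sqrt s$ therefore converge to those of a standard Gaussian. This gives convergence in distribution. The bounded second moments then give $\mathbb E|Y|/\sqrt s\to\sqrt{2/\pi}$. □

**Every large even order.** For all large $n$ there is a prime $p\equiv3\pmod4$ with $n-1\le p\le n+n^{0.6}$ [13, Theorem 3]. Fix such a prime. Let $H$ be the Paley matrix of order $p+1$, and put $\nu=\sqrt{p+1}$.

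**Lemma 7.** *For large even $n$ there are $(n-1)\times n$ matrices $Z$ and $U$ with the following properties.*

1. *$Z\mathbf 1=0$ and $ZZ^\top=\nu^2I$.*
2. *$Z$ differs entrywise by at most $n^{-0.1}$ from a submatrix of $\hat H$.*
3. *$U$ has entries $\pm1$, $U\mathbf 1=0$, and $\|U-Z\|=o(\sqrt n)$.*

*If $p=n-1$, we can take $Z=U=\hat H$.*

*Proof.* The last assertion is clear. In general we use three steps.

*Deleting rows and columns.* We use a Schur complement, as in the construction of flat orthogonal matrices by Jaming and Matolcsi [14]. Suppose that

$$\begin{pmatrix}O&a\\ b^\top&e\end{pmatrix}$$

is $\nu$ times an orthogonal matrix, with $|e|<\nu$. For either sign $\sigma=\pm1$, the matrix

$$O'=O-\frac{ab^\top}{e+\sigma\nu}$$

is also $\nu$ times an orthogonal matrix. To see this, take any vector $v$ and put $\xi=-b^\top v/(e+\sigma\nu)$. The large matrix maps $(v,\xi)$ to $(O'v,-\sigma\nu\xi)$. Comparing norms gives $\|O'v\|=\nu\|v\|$.

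Start from $H$, and apply this operation $p+1-n=O(n^{0.6})$ times with independent uniform signs. Stop if some entry has moved by more than $n^{-0.15}$ from its initial value. Before that time, all entries have absolute value at most $2$. So each step changes an entry by at most $4/(\nu-2)$, and the conditional mean of the change is at most $8/(\nu^2-4)$ in absolute value.

The total drift of an entry is $O(n^{-0.4})$. By the maximal form of Azuma's inequality and a union bound over the entries, the process stops with probability $O(n^2)\exp(-\Omega(n^{0.1}))$. So we obtain an $n\times n$ matrix that is $\nu$ times an orthogonal matrix. It is entrywise within $n^{-0.15}$ of the upper left corner of $H$.

*Making the row sums zero.* Let $r_0$ be the first row of this matrix. Put $r_*=\nu\mathbf 1/\sqrt n$ and $v=r_0+r_*$. Both $r_0$ and $r_*$ have norm $\nu$ and entries $1+O(n^{-0.15})$. The reflection

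$$r\mapsto r-2\langle r,v\rangle v/\|v\|^2$$

maps $r_0$ to $-r_*$. Every other row $r$ is orthogonal to $r_0$, so $\langle r,v\rangle=\langle r,r_*-r_0\rangle=O(n^{0.85})$. The reflection therefore changes its entries by $O(n^{-0.15})$. Let $Z$ consist of these $n-1$ reflected rows. Properties 1 and 2 hold.

*Rounding.* The matrix $Z'=Z/(1+n^{-0.1})$ has entries in $[-1,1]$, and $\|Z-Z'\|=O(n^{0.4})$. Round its entries independently to $\pm1$, preserving their means. Each rounding error has variance at most $4n^{-0.1}$. By the matrix Bernstein inequality [15], with probability $1-o(1)$ the error matrix has norm $O(n^{0.45}\sqrt{\log n})$. By the scalar Bernstein inequality, with probability $1-o(1)$ all row sums are at most $n^{0.46}$ in absolute value. Fix an outcome with both properties.

The row sums are even. Make them zero one row at a time, by flipping at most $n^{0.46}$ entries of the majority sign. Avoid columns that already have $n^{0.47}$ or more flips. This is possible because there are at most $n^{0.99}$ such columns, and a row has at least $n/2$ entries of its majority sign. By the Schur test, the flips change the matrix by $O(n^{0.47})$ in norm. The result is $U$. □

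**The certificates.** Since $U\mathbf 1=0$, we have $\mathrm{val}_D(U)=0$. Write $\|U-Z\|\le\xi\nu$ with $\xi=o(1)$. The map $U^\top:\mathbb R^{n-1}\to\mathbf 1^\perp$ has smallest singular value at least $(1-\xi)\nu$, so it is bijective.

Let $w$ be a probability vector with at most $n-s$ nonzero entries. Choose a set $S$ of $s$ columns on which $w$ vanishes, and put $g=\mathbf 1_S-\frac sn\mathbf 1$. Let $y$ solve $U^\top y=g$. Then $\langle y,Uw\rangle=\langle g,w\rangle=-s/n$, and so

$$\|Uw\|_\infty\ge\frac{s}{n\|y\|_1}. \tag{8}$$

Put $y_0=Z\mathbf 1_S/\nu^2$. By property 1, $Z^\top y_0=g$ and $\|y_0\|\le\sqrt s/\nu$. Hence $U^\top(y-y_0)=(Z-U)^\top y_0$, and

$$\|y-y_0\|_1\le\sqrt n\,\|y-y_0\|\le\frac{\xi}{1-\xi}\sqrt s.$$

Property 2 and Lemma 6 give

$$\|y_0\|_1\le\big(\sqrt{2/\pi}+o(1)\big)\sqrt s+sn^{-0.1}.$$

Therefore $\|y\|_1\le(\sqrt{2/\pi}+o(1))\sqrt s$, uniformly in $S$. By (8),

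$$\mathrm{gap}_U(n-s)\ge\big(\sqrt{\pi/2}-o(1)\big)\sqrt s/n.$$

When $n-1$ is a prime congruent to 3 modulo 4, this applies with $U=\hat H$ for the Paley matrix. Together with Theorem 2(a), it proves Theorem 1. □

## 7 Hadamard matrices and the Sylvester matrix

The upper bound in Theorem 3 is Theorem 2(b).

**The lower bound.** This is the usual Parseval argument. If $w$ is a probability vector with at most $n-s$ nonzero entries, then

$$\|\hat Hw\|^2=n\|w\|^2-1\ge\frac{s}{n-s}.$$

There are $n-1$ rows, so $\|\hat Hw\|_\infty\ge\sqrt s/n$.

**The Sylvester side.** We use a classical set of McFarland type [16]. Let $s=q^2$, where $q$ is a power of 2 and $q^3\le n=2^k$. Identify a subspace $L$ of $\mathbb F_2^k$ with $\mathbb F_q^3$, and put

$$S=\{(a,b,ab):a,b\in\mathbb F_q\}.$$

The sum of a nontrivial character of $L$ over $S$ has the form

$$\sum_{a,b}(-1)^{\mathrm{Tr}(\alpha_1a+\alpha_2b+\alpha_3ab)},\qquad(\alpha_1,\alpha_2,\alpha_3)\ne0.$$

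It is $0$ if $\alpha_3=0$. Otherwise, summing over $b$ leaves a single value of $a$, and the sum is $\pm q$. Define

$$w=\frac1n\Big(\mathbf 1-\frac{\mathbf 1_S-q^{-1}\mathbf 1_L}{1-q^{-1}}\Big).$$

This is a probability vector that vanishes on $S$. A row of $\hat H$ that is trivial on $L$ has inner product $0$ with $w$. Any other row has inner product at most $q/(n(1-q^{-1}))$ in absolute value. So the gap is at most $(1+o(1))\sqrt s/n$. This completes the proof of Theorem 3. □

**Remark 1 (Which Hadamard matrix).** The certificates explain why the choice of matrix matters. Removing a set $S$ of columns costs at least $s/\|\hat H\mathbf 1_S\|_1$. The vector $\hat H\mathbf 1_S$ has the same Euclidean norm for every Hadamard matrix. In the Sylvester matrix, a suitable $S$ makes nearly all its entries equal in absolute value, which nearly maximizes its $\ell_1$ norm. In the Paley matrix, its entries are asymptotically Gaussian for every $S$ in the range of Theorem 1. Theorem 2 shows that, in this range, no matrix can force a larger gap than this Gaussian behaviour does, even if its columns are not orthogonal.

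## 8 Limits

- For general matrices, the sharp constant is proved only when $s\to\infty$ and $s=n^{o(1)}$. We do not prove it when $s$ is a fixed power of $n$. Lemma 4 is the obstacle: its exponent must grow with $M$, as the Gram matrices of dual BCH codes show.
- For Hadamard matrices, the upper bound holds whenever $s\to\infty$ and $s=o(n)$. We show that it is attained only when $s=n^{o(1)}$.
- The Hadamard matrices that attain the bound have order $p+1$, where $p\equiv3\pmod4$ is prime. For other even orders, including most powers of 2, our extremal sign matrices are only nearly orthogonal.
- The results are asymptotic. They do not give the exact equality asserted by Conjecture 2. They do not determine the constant for fixed $s$, or for $s$ proportional to $n$.
- The proofs have not been formalized. Apart from textbook facts, they use Weil's bound [12], the existence of primes in short intervals of a progression [13], and the matrix Bernstein inequality [15].

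## References

[1] J. Nie, M. K. Warmuth, S. V. N. Vishwanathan and X. Zhang. Open Problem: Lower bounds for Boosting with Hadamard Matrices. In *COLT 2013*, PMLR 30:1076–1079, 2013.

[2] Q. Wu. The Sylvester–Hadamard game matrix does not have the largest boosting gap: a counterexample to Conjecture 2 of Nie, Warmuth, Vishwanathan and Zhang. Manuscript, 27 November 2026.

[3] A. Grønlund, K. G. Larsen and A. Mathiasen. Optimal Minimal Margin Maximization with Boosting. arXiv:1901.10789, 2019.

[4] V. Reis and T. Rothvoss. Approximate Carathéodory bounds via Discrepancy Theory. arXiv:2207.03614, 2022.

[5] R. Tinarrage. Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854, 2026.

[6] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18:3–15, 2009.

[7] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134:335–361, 1998.

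[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65:612–625, 2002.

[9] S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability* 25:206–214, 1997.

[10] L. Pesenti and A. Vladu. Discrepancy minimization via regularization. In *SODA 2023*.

[11] H. Davenport and P. Erdős. The distribution of quadratic and higher residues. *Publicationes Mathematicae Debrecen* 2:252–265, 1952.

[12] R. Lidl and H. Niederreiter. *Finite Fields*, second edition. Cambridge University Press, 1997.

[13] R. C. Baker, G. Harman and J. Pintz. The exceptional set for Goldbach's problem in short intervals. In *Sieve Methods, Exponential Sums, and their Applications in Number Theory*, LMS Lecture Note Series 237, pages 1–54, 1997.

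[14] P. Jaming and M. Matolcsi. On the existence of flat orthogonal matrices. *Acta Mathematica Hungarica* 147:179–188, 2015.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12:389–434, 2012.

[16] R. L. McFarland. A family of difference sets in non-cyclic groups. *Journal of Combinatorial Theory, Series A* 15:1–10, 1973.
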